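# Properly Learning Regular Expressions Is NP-Hard Even with Queries, and the Approximation Exponents of Consistency Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is shown that regular expressions over {0,1} can be pac-learned in terms of regular expressions if and only if NP = RP. The negative result allows membership queries and hypotheses of any polynomial size, and it holds even if the learner is handed a DFA for the target.

The approximability of several consistency problems of Pitt and Warmuth is then determined. Let n be the total length of a sample, and ask for a consistent hypothesis of cost O(opt^α n^β), where α may be any constant. For regular expressions, no β < 1 is attainable unless NP = RP. For context-free grammars, no β < 1/2 is attainable unless P = NP, which answers a question of Pitt and Warmuth. When cost is the number of nonterminals, 1/2 is the exact threshold: every sample has a consistent grammar in binary form with O(√n log^{3/2} n) nonterminals, and one can be found in polynomial time. The threshold is also 1/2 for the number of states of an NFA when the examples are polynomially length bounded. Without a length bound, O(n^{2/3} log³ n) states suffice.

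**Key Words and Phrases:** Approximation algorithms; context-free grammars; membership queries; nonapproximability; regular expressions

## 1. Introduction

Suppose that an unknown language has a short regular expression. We may draw labeled examples, and we may ask whether any word of our choice is in the language. Can we efficiently write down a regular expression that is approximately correct? For DFAs, the corresponding question has a positive answer by Angluin's algorithm [3]. We prove that for regular expressions the answer is negative unless NP = RP (Theorem 3.1). No weaker assumption would do.

Questions of this kind motivated Pitt and Warmuth [23] to study MIN-CON(𝒜, ℬ). The input is a sample of total length n whose smallest consistent member of the class 𝒜 has cost *opt*. The task is to find a consistent member of ℬ of small cost. They asked which guarantees of the form

$$\text{cost}=O(\mathit{opt}^{\alpha}\,n^{\beta}) \tag{1}$$

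can be excluded without cryptographic assumptions. Define the *approximation exponent* of the problem as the infimum of the β for which a polynomial-time algorithm achieves (1) with some constant α. For all classes considered here it is at most 1, since one can list the positive examples. We obtain the following values.

| Problem | Cost | Exponent | Assumption |
|---|---|---|---|
| MIN-CON(REGEXPR, REGEXPR) | symbols | 1 | NP ≠ RP |
| MIN-CON(DFA, REGEXPR) | symbols | 1 | none |
| MIN-CON(DFA, CFG), MIN-CON(CFG, CFG) | nonterminals, in binary form | 1/2 | P ≠ NP |
| MIN-CON(DFA, NFA), polynomially length bounded examples | states | 1/2 | P ≠ NP |

The lower bound in the last row is from [9]. The other lower bounds, and both upper bounds of 1/2, are to our knowledge new. The lower bound for grammars also holds when cost is the number of symbols.

### 1.1. Other Nonapproximability Results

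Gold [16] and Angluin [2] proved that finding a smallest consistent DFA or regular expression is NP-hard. Pitt and Warmuth excluded (1) with β = 0 for automata, regular expressions and linear grammars. For NFAs they also excluded α = 1 with β < 1/14. They left open whether their results extend to context-free grammars.

Chalermsook, Laekhanukit and Nanongkai [9] showed that the exponent of MIN-CON(DFA, DFA) is 1. For MIN-CON(DFA, NFA) they obtained the lower bound 1/2, using words of logarithmic length, and described it as not tight. Section 6 shows that for such words it is tight. Hirahara [18] proved NP-hardness for hypotheses that are arbitrary programs, with a subpolynomial gap.

### 1.2. Implications for Learning

Improper learning of automata and regular expressions is hard under cryptographic or average-case assumptions [4, 5, 21]. In particular, Attias, Reyzin, Srebro and Vardi [5] treat regular expressions with membership queries.

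Under worst-case assumptions, proper learning is known to be hard for DNF formulas, without queries [1] and with them [15], and for DFAs without queries [9]. Koch, Strassle and Tan [22] prove a result for decision trees with queries, and Cavalar, de Rezende, Gray and Santhanam [7] prove one for monotone circuits under the randomized exponential time hypothesis. Hardness of proper learning does not transfer between hypothesis classes, so none of these results covers regular expressions.

### 1.3. Sources of the Techniques

Lexicographic powers of graphs were used for consistency problems in [9], and the rectangle cover in Lemma 2.2 follows the approach of [8]. Languages of walks are a familiar source of lower bounds for regular expressions [13, 17]. Decomposing a formula into few products with many factors is due to Hrubeš and Yehudayoff [19], and was applied to regular expressions by Cseresnyes and Seiwert [11]. Those bounds concern expressions that denote a language exactly. We need a bound that tolerates errors on both sides, at a rate far above the reciprocal of the size of the expression.

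For the sample of *all* words up to a given length, NFAs with square-root many states are known from the study of automaticity [25]. Simulations of automata by grammars with few nonterminals appear in [12]. Our algorithms handle arbitrary samples. They use polynomial fingerprints [20], together with counting positions modulo a prime, as in work on separating two words [10, 24].

Section 2 gives definitions. Section 3 treats regular expressions, and Section 4 proves the lower bound for grammars. Sections 5 and 6 present the algorithms. Section 7 derives the table, and Section 8 states what remains open.

## 2. Definitions

### 2.1. Representations and Samples

All words are over {0,1}, the empty word is λ, and logarithms are to base 2. We write [N] for {1,…,N}.

A *regular expression* is built from 0, 1, λ and ∅ by union, concatenation and star. Its *size* is the number of nodes of its syntax tree. Prefix notation shows that there are at most 7^{S+1} expressions of size at most S. An expression is *nullable* if its language contains λ.

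The *size* of a context-free grammar is the total number of symbols in its productions. A grammar is in *binary form* if every right side has at most two symbols. Some such restriction is needed when nonterminals are counted, since otherwise one nonterminal generates any finite language. A grammar of size s has an equivalent binary form with at most s nonterminals. An NFA with s states gives a grammar in binary form with s nonterminals, and for a DFA this grammar has size O(s).

A *sample* is a pair of disjoint finite sets of words POS and NEG. Its *total length* is n = Σ(|w|+1), summed over POS ∪ NEG. A hypothesis is *consistent* if its language contains POS and avoids NEG. A family of samples is *polynomially length bounded* if the word lengths are bounded by a fixed polynomial in the number of states of the smallest consistent DFA.

### 2.2. Learning

A *proper pac-learner with membership queries* receives a bound s on the size of a target expression, a bound ℓ on the length of examples, and δ > 0. It may draw labeled examples from an unknown distribution and ask for the label of any word. In time polynomial in s, ℓ and 1/δ it outputs a regular expression. With probability at least 2/3, this expression must have error at most δ under the distribution.

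### 2.3. Gap Coloring

Write χ(Γ) for the chromatic number of a graph Γ and ind(Γ) for its independence number. Both reductions start from the following theorem.

**THEOREM 2.1** (Feige and Kilian [14]; derandomized by Zuckerman [26]). *For every η > 0, it is NP-hard to distinguish graphs Γ on q vertices with χ(Γ) ≤ q^η from those with ind(Γ) ≤ q^η.*

For a constant integer t we take η = 1/t, and call these *yes-instances* and *no-instances*. We may assume that q exceeds any given constant.

The *lexicographic power* Γ^t has as vertices the N = q^t sequences of t vertices of Γ. Two distinct sequences are adjacent if they are adjacent at the first coordinate where they differ.

For a reflexive relation R on [N], let cov(R) be the least number of rectangles U × V whose union is R. Let ω(R) be the largest size of a set A with A × A ⊆ R.

**LEMMA 2.2.** *Let R be the relation "equal or nonadjacent" on Γ^t. For a yes-instance, cov(R) ≤ 2tN^{3/t}. For a no-instance, ω(R) = ind(Γ^t) ≤ N^{1/t}.*

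PROOF. The first coordinates of an independent set of Γ^t form an independent set of Γ. The members with a given first coordinate form an independent set of Γ^{t−1}. Hence ind(Γ^t) ≤ ind(Γ)^t, which is at most q for a no-instance.

For a yes-instance, fix a proper coloring with χ colors, where χ^t ≤ q. We use two kinds of rectangles.

- For each sequence of t colors, take all pairs (u,v) in which both u and v have those colors.
- For each j ≤ t, each sequence of j−1 colors, and each ordered pair (a,a′) of distinct nonadjacent vertices, take all (u,v) that both begin with those colors and have u_j = a and v_j = a′.

Distinct vertices of the same color are nonadjacent, so each rectangle lies in R. The first kind covers the diagonal and the second kind covers the rest of R. There are at most q + tq³ rectangles. □

## 3. Forcing Large Regular Expressions

**THEOREM 3.1.** *Regular expressions over {0,1} have a proper pac-learner with membership queries if and only if NP = RP.*

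The theorem is proved in Section 3.4 from the construction below.

### 3.1. The Reduction and Examples

Fix a constant k ≥ 2 and a reflexive relation R on [N]. Identify the elements of [N] with distinct *names* of b = ⌈log N⌉ bits, and put

$$r=2^{8k+2}+1,\qquad \ell=2rb .$$

The language L(R) consists of the words

$$u_1\;u_2v_1\;u_3v_2\;\cdots\;u_rv_{r-1}\;v_r \tag{2}$$

with (u_i,v_i) ∈ R for all i. The pairs overlap so that every cut away from the ends separates some u_i from v_i. For 1 < i < r, the name u_i is block 2i−2 of the word and v_i is block 2i+1.

For x ∈ [N]^r, let w(x) ∈ L(R) be the word (2) with u_i = v_i = x_i for all i. The distribution μ chooses x uniformly and then does one of the following, each with probability 1/3.

- **E1.** Output w(x).
- **E2.** (These examples make stars useless.) Delete a uniformly chosen nonempty interval of positions from w(x).
- **E3.** (These examples test a single pair.) Choose i ∈ [r] and (u,v) ∈ [N]² uniformly, and replace the i-th pair of w(x) by (u,v).

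Examples are labeled according to L(R). The gap is given by two lemmas.

**LEMMA 3.2.** *L(R) has a regular expression of size O((2 cov(R))^{8k+4} Nb). It also has a DFA with O(ℓN³) states, which can be constructed from R in polynomial time.*

**LEMMA 3.3.** *If N is sufficiently large in terms of k, every regular expression with error at most N^{−3} under μ has size at least*

$$\frac{1}{2\ell^{4k}}\left(\frac{N}{\omega(R)}\right)^{k}.$$

The important feature is that the permitted error does not depend on k.

### 3.2. A Small Expression

PROOF OF LEMMA 3.2. Let R be the union of U_c × V_c for c ∈ [K], where K = cov(R). Each U_c and V_c is a union of names and has an expression of size O(Nb). Define

$$P_0(c,c')=U_{c'}V_c,\qquad P_{j+1}(c,c')=\sum_{e\in[K]}P_j(c,e)\,P_j(e,c').$$

A word (2) is in L(R) exactly when there are c_1,…,c_r with u_i ∈ U_{c_i} and v_i ∈ V_{c_i} for all i. Since r−1 = 2^{8k+2}, the language is denoted by

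$$\sum_{c,c'}U_c\,P_{8k+2}(c,c')\,V_{c'} .$$

If s_j bounds the sizes of the expressions P_j, we may take s_{j+1}+1 = 2K(s_j+1). This gives the size bound.

The DFA remembers its position, the at most two names u_i that still await their partners, and the part of the current block read so far. □

### 3.3. The Lower Bound

Let E be an expression of size S with error at most N^{−3}. Call x ∈ [N]^r *clean* if E correctly classifies every word that E1, E2 or E3 can produce from x. The fraction of x that are not clean is at most

$$3N^{-3}(1+\ell^2+rN^2),$$

which is at most 1/2 for large N. We sort the clean x into few types and show that each type is rare.

A *cut* c is the boundary after the c-th letter of a word. A *box* with cuts c_1 < ⋯ < c_{2k} is a product B_0B_1⋯B_{2k} in which all words of B_j have length c_{j+1}−c_j. Here c_0 = 0 and c_{2k+1} = ℓ. The box is *wide* if all these lengths exceed 4b.

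**PROPOSITION 3.4.** *There is a family of at most Sℓ^{4k} wide boxes, each contained in L(E), that covers w(x) for every clean x.*

PROOF. Let x be clean and fix a parse of w(x) by E. No nullable subexpression matches a nonempty interval in this parse. Otherwise we could let it match λ instead, and E would accept a word produced by E2. That word is too short to be in L(R).

Walk down from the root. At a union, follow the child used by the parse. At a concatenation, follow a child that matches at least half of the current interval. Every node visited matches a nonempty interval, so none is nullable and none is a star. The walk ends at a leaf z carrying a letter.

Consider the siblings that branch off this path at concatenations. List the non-nullable ones, together with z, from left to right as F_1,…,F_d. *This list depends only on z.* Letting the nullable siblings match λ shows that

$$L(F_1)\cdots L(F_d)\subseteq L(E).$$

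In our parse the nullable siblings do match λ. Thus w(x) = f_1⋯f_d with nonempty f_j ∈ L(F_j), and d ≤ ℓ. Both ends of every interval met on the walk are boundaries of this factorization.

For 0 ≤ j ≤ 4k, let J_j be the first interval on the walk of length at most ℓ/4^j. No step more than halves the length, so |J_j| > ℓ/(2·4^j). Therefore |J_{j−1}| − |J_j| > ℓ/4^j for j ≥ 1. In passing from J_{j−1} to J_j, some end moves inward by more than

$$\frac{\ell}{2\cdot4^{4k}}=\frac{rb}{4^{4k}}>4b .$$

One of the two ends does so in at least 2k of the 4k steps. Take its new positions at 2k such steps as the cuts. They are more than 4b apart, and more than 4b from the corresponding end of the word. They are also more than 4b from the opposite end, because every |J_j| exceeds 4b.

The cuts divide F_1,…,F_d into 2k+1 consecutive groups. Let B_j consist of the words of the appropriate length in the product of the j-th group. This is a wide box inside L(E) that contains w(x). It is determined by z, the 2k cuts, and the 2k indices at which the list is divided. There are at most Sℓ^{4k} choices. □

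**PROPOSITION 3.5.** *If B ⊆ L(E) is a wide box, then the fraction of x ∈ [N]^r that are clean and have w(x) ∈ B is at most (ω(R)/N)^k.*

PROOF. For a cut c of B, let i = ⌈c/(2b)⌉. Then 1 < i < r. The name u_i lies wholly to the left of c and v_i wholly to the right, both within 3b letters of c. Since B is wide, they lie in the two parts of B adjacent to c.

Apply this to the cuts c_1, c_3, …, c_{2k−1}. We obtain distinct indices i_1,…,i_k such that u_{i_j} is in part 2j−2 and v_{i_j} is in part 2j−1. No part contains two of these 2k names.

Fix all coordinates of x other than i_1,…,i_k. Let U_j be the set of values of u_{i_j} for which part 2j−2 belongs to B_{2j−2}. Define V_j in the same way from v_{i_j} and B_{2j−1}. Then w(x) ∈ B requires x_{i_j} ∈ U_j ∩ V_j for all j.

Suppose that some clean x with these fixed coordinates has w(x) ∈ B. Replacing its pair i_j by any (u,v) ∈ U_j × V_j gives another word of B, which E accepts. This word is produced from x by E3, so it is in L(R). Hence U_j × V_j ⊆ R, and |U_j ∩ V_j| ≤ ω(R). So at most ω(R)^k of the N^k settings of the free coordinates are counted. □

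PROOF OF LEMMA 3.3. At least half of all x are clean. The two propositions give Sℓ^{4k}(ω(R)/N)^k ≥ 1/2. □

### 3.4. Nonlearnability

Take t = 3(8k+4), and let R be the relation of Lemma 2.2. For a yes-instance, (2 cov(R))^{8k+4} = O(N). For a no-instance, ω(R)^k ≤ N^{1/24}. Since ℓ = O(log N) for fixed k, the lemmas yield the following.

**PROPOSITION 3.6.** *Let N be sufficiently large. For a yes-instance, L(R) has an expression of size at most N³. For a no-instance, every expression of size at most N^{k−1} has error greater than N^{−3} under μ.*

PROOF OF THEOREM 3.1. If NP = RP, a consistent expression of size at most s can be found in randomized polynomial time. Learnability then follows by Occam's razor [6].

Conversely, suppose that a learner exists. There is a constant c such that it runs in time N^c whenever s = N³, δ = N^{−3} and ℓ ≤ N. Choose k ≥ c+1.

Given Γ, construct R and run the learner with these parameters for at most N^c steps. We know R, so we can draw labeled examples from μ and answer every membership query about L(R). The distribution μ is generated by polynomially many random outcomes, so the error of the output can be computed exactly. Accept if the output is an expression with error at most N^{−3}.

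By Proposition 3.6, a yes-instance is accepted with constant probability and a no-instance is never accepted. Theorem 2.1 gives NP = RP. □

The reduction can also supply the DFA of Lemma 3.2, so giving that DFA to the learner does not affect the proof.

**COROLLARY 3.7.** *Unless P = NP, no deterministic algorithm learns regular expressions from membership queries and equivalence queries that are regular expressions, in time polynomial in the target size and the longest counterexample received.*

PROOF. Simulate the algorithm as above, with k larger than the exponent of its running time in N. Answer an equivalence query with a misclassified word from the support of μ. If there is no such word, accept. A yes-instance is accepted within the time bound, and a no-instance cannot be. □

## 4. Forcing Large Context-Free Grammars

**THEOREM 4.1.** *For every ε > 0, it is NP-hard to distinguish the following cases for a sample of total length n.*

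1. *Some DFA with at most n^ε states is consistent.*
2. *Every consistent grammar in binary form has at least n^{1/2−ε} nonterminals.*

*This holds for samples in which every word has length O(log n) and is shorter than the number of states of any consistent DFA.*

PROOF. Let t be a large constant and Γ an instance of Theorem 2.1. Give the vertices of Γ distinct codes of ⌈log q⌉ bits, one of them all zeros. A vertex x of Γ^t then has a name ⟨x⟩ of b = t⌈log q⌉ bits. Put ℓ = 6b, and call an interval of positions *balanced* if its length is greater than 2b and at most 4b. The examples are as follows.

- POS contains ⟨x⟩⁶ for every vertex x of Γ^t.
- For adjacent x and y and each balanced interval J, NEG contains the word that agrees with ⟨y⟩⁶ on J and with ⟨x⟩⁶ elsewhere.
- NEG contains 0^j for all j < ℓ.

A balanced interval contains one of the six blocks entirely, and it misses either the first or the last block. So each negative word of length ℓ has a block ⟨x⟩ and a block ⟨y⟩ with x and y adjacent. In particular, POS and NEG are disjoint. Also N ≤ n = O(N²ℓ³). A consistent DFA accepts 0^ℓ and no shorter word of zeros, so it has more than ℓ states.

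For a yes-instance, fix a coloring with χ colors, where χ^t ≤ q, and color unused codes arbitrarily. Consider the DFA that accepts a word if it has length ℓ and its six blocks have the same sequence of colors. Adjacent vertices of Γ^t have different color sequences, so this DFA is consistent. It stores a position, a color sequence and a partial code. It therefore has O(ℓq²) = O(ℓN^{2/t}) states.

For a no-instance, let a consistent grammar in binary form have ν nonterminals. In a derivation tree of ⟨x⟩⁶, move repeatedly to a child of longest yield, until the yield has length at most 4b. The node reached is a nonterminal A that spans a balanced interval J. Assign the pair (A,J) to x.

If x and y receive the same pair, we can substitute the subtree for y into the tree for x. This derives the word that agrees with ⟨y⟩⁶ on J and with ⟨x⟩⁶ elsewhere, so x and y are not adjacent. Thus the at most νℓ² pairs partition Γ^t into independent sets, and Lemma 2.2 gives

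$$\nu\ge N^{1-1/t}/\ell^2 .$$

Both claimed bounds hold once t > 2/ε and N is large. □

Taking Γ complete and t = 1 gives, with no assumption, samples that require Ω(√n / log^{7/2} n) nonterminals. The next theorem is therefore optimal up to logarithmic factors.

## 5. A Small Consistent Grammar

**THEOREM 5.1.** *A deterministic polynomial-time algorithm finds, for every sample of total length n, a consistent grammar in binary form with O(√n log^{3/2} n) nonterminals.*

We store frequent prefixes exactly and check only a fingerprint of the rest of the word. The same plan is used for NFAs in Section 6. We assume throughout that n is larger than a suitable constant.

### 5.1. Heavy Prefixes

Fix an integer D with 1 ≤ D ≤ n. A word is *heavy* if it is λ or a prefix of more than D negative examples. Heavy words are closed under taking prefixes, and there are at most 1 + n/D of them.

Write each positive example w that is not heavy as w = uav, where u is its longest heavy prefix and a is a letter. Call v the *tail* of w. The *rivals* of w are the words v′ with uav′ ∈ NEG. There are at most D rivals, since ua is not heavy. They all differ from v, and their total length is at most n.

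Let h be a function on words. A *collision* is a pair (w,v′) such that v′ is a rival of w and h(v′) = h(v), where v is the tail of w. We say that h *isolates* w if w is in no collision.

**LEMMA 5.2.** *Suppose that each positive w = uav that is not heavy is assigned a function h_w that isolates it. Then the heavy positive examples, together with the sets*

$$ua\,\{v' : h_w(v')=h_w(v)\}, \tag{3}$$

*form a consistent language.*

PROOF. Every positive example is included. A negative example in the set (3) would give a collision for w. □

Few different functions will be needed. Suppose that for any set P of these positive examples we can find a function with at most |P|/2 collisions involving P. That function isolates at least half of P. Repeating on the remainder, we isolate all examples with at most 1 + log n functions.

### 5.2. Fingerprints Generated by a Grammar

Let d = ⌈log n⌉, and choose a prime p with 2Dd < p ≤ 4Dd. For a word v = v_0⋯v_{m−1} with m ≤ 2^d, define a polynomial over 𝔽_p by

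$$\varphi_v(x_0,\dots,x_{d-1})=\sum_{i<m}(1+v_i)\prod_{j:\ \text{bit } j \text{ of } i \text{ is } 1}x_j .$$

Distinct words give distinct multilinear polynomials. Each choice of values for the x_j gives a function h(v) = φ_v(x).

**LEMMA 5.3.** *For any P, values with at most |P|/2 collisions involving P can be found in polynomial time.*

PROOF. List the nonzero polynomials φ_v − φ_{v′}, one for each w ∈ P and each rival of w. There are at most D|P| of them. Substituting a value for one variable turns a nonzero multilinear polynomial into the zero polynomial for at most one value. So some value destroys at most D|P|/p of the surviving polynomials, and we find it by trying all values. After all d variables are set, at most dD|P|/p < |P|/2 polynomials have become zero. □

**LEMMA 5.4.** *For each such h, there is a grammar in binary form with 2(d+1)p nonterminals in which every set {v : |v| ≤ 2^d, h(v) = y} is generated by a nonterminal.*

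PROOF. Use nonterminals A_{j,y} and B_{j,y} for 0 ≤ j ≤ d and y ∈ 𝔽_p. For each letter a, include A_{0,1+a} → a and B_{0,1+a} → a. For j < d and all y and y′, include

$$A_{j+1,\,y+x_jy'}\to A_{j,y}A_{j,y'},\qquad B_{j+1,\,y+x_jy'}\to A_{j,y}B_{j,y'},\qquad B_{j+1,y}\to B_{j,y}.$$

If |v| = 2^j and |v′| ≤ 2^j, then h(vv′) = h(v) + x_j h(v′). By induction, A_{j,y} generates the words of length 2^j and value y, and B_{j,y} generates the nonempty words of length at most 2^j and value y. Add B_{d,0} → λ. The required nonterminals are the B_{d,y}. □

PROOF OF THEOREM 5.1. Find O(log n) isolating functions by Lemma 5.3, and take a separate copy of the grammar of Lemma 5.4 for each. Add a nonterminal T_u for each heavy u, with start symbol T_λ, and the following productions:

- T_u → aT_{ua} when ua is heavy;
- T_u → λ when u is a positive example;
- T_u → aB_{d,h_w(v)}, in the copy belonging to h_w, for each positive w = uav that is not heavy.

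The grammar generates the language of Lemma 5.2, with v′ restricted to length at most 2^d. It is therefore consistent. It has O(n/D + D log³ n) nonterminals. Take D = ⌈√(n/log³ n)⌉. □

## 6. A Small Consistent NFA

**THEOREM 6.1.** *Given a sample of total length n whose longest word has length ℓ ≥ 1, a deterministic polynomial-time algorithm finds a consistent NFA with*

$$O\!\left(\min\{\,n^{1/2}\ell^{1/4},\ n^{2/3}\,\}\,\log^3 n\right)$$

*states.*

We keep the notation of Section 5.1. Call h *incremental* if h(av) is determined by the letter a and the value h(v). The fingerprints of Section 5.2 are not incremental, so we replace them.

**LEMMA 6.2.** *There is a constant C with the following property. Let K be an integer, polynomially bounded in n, and suppose that either*

- (i) *K ≥ C√ℓ log² n, or*
- (ii) *D = ⌈n^{1/3}⌉ and K ≥ CD log² n.*

*Then for any P we can find, in polynomial time, an incremental function with O(KD) values and at most |P|/2 collisions involving P.*

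PROOF. Choose a prime p with 8D < p ≤ 16D. Let 𝒦 be the set of primes in (K,2K] that do not divide p(p−1). Only O(log n) primes are excluded. So for large C, Chebyshev's estimate gives |𝒦| ≥ c_0K/log n for a constant c_0 > 0. A *modulus* is a polynomial X^κ − c over 𝔽_p with κ ∈ 𝒦 and c ≠ 0.

*A nonzero polynomial of degree at most e is divisible by at most e/K moduli.* Indeed, a modulus has κ distinct roots in the algebraic closure. Exactly one of them lies in 𝔽_p, because κ is coprime to p−1. So at least K lie outside. Two different moduli with a common root z have different, hence coprime, degrees κ and κ′. Both z^κ and z^{κ′} are then nonzero elements of 𝔽_p, which forces z ∈ 𝔽_p. Thus different moduli share no root outside 𝔽_p, and the claim follows.

For v = v_1⋯v_m let

$$g_v=\sum_{i=1}^m(1+v_i)X^i .$$

Distinct words give distinct polynomials, and g_{av} = X(1+a+g_v). Given a modulus and a linear functional Λ on 𝔽_p[X]/(X^κ−c), define

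$$h(v)=\bigl(j,\ \Lambda(X^{-j}g_v)\bigr),\qquad j=|v|\bmod\kappa .$$

There are at most κp ≤ 32KD values. Suppose that h(v) = (j,y), and put y′ = y + (1+a)Λ(X^{−j}). Then h(av) is (j+1, y′) if j < κ−1, and it is (0, cy′) if j = κ−1. So h is incremental.

Let w ∈ P have tail v. Call a rival v′ *degenerate* if |v′| ≡ |v| (mod κ) and the modulus divides g_v − g_{v′}. We bound the expected number of degenerate rivals of w for a uniformly random modulus.

In case (i), there are at most D rivals, and each difference has degree at most ℓ. The expectation is at most

$$\frac{D\ell}{K\,|\mathcal K|\,(p-1)}\le\frac{\ell\log n}{8c_0K^2}\le\frac14 .$$

In case (ii), consider first the rivals with |v′| = |v|. The degrees of their differences sum to at most n. Any other rival is degenerate only if κ divides |v| − |v′|, which holds for at most log n primes. The expectation is at most

$$\frac{n}{K\,|\mathcal K|\,(p-1)}+\frac{D\log n}{|\mathcal K|}\le\frac{n\log n}{8c_0K^2D}+\frac{D\log^2 n}{c_0K}\le\frac14 .$$

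By trying all moduli, we find one with at most |P|/4 degenerate pairs (w,v′).

Any other pair collides only if the two lengths have the same residue j and Λ vanishes on the nonzero element X^{−j}(g_v − g_{v′}). Choose the values of Λ on a basis one at a time. Each such condition is settled when its last nonzero coordinate is reached, and exactly one of the p values then makes it vanish. At each step, choose a value that does so for at most a 1/p fraction of the conditions settled at that step. This creates at most D|P|/p ≤ |P|/8 further collisions. □

PROOF OF THEOREM 6.1. For an incremental h, form an automaton whose states are the possible values of h. Put a transition on a from y′ to y whenever prefixing a changes the value y into y′. Make h(λ) accepting. By induction on length, the words accepted from state y are exactly those with h(v) = y.

Take one such automaton for each of the O(log n) isolating functions supplied by Lemma 6.2. Add the prefix tree of heavy words, with initial state λ and with the positive examples accepting. For each positive w = uav that is not heavy, add a transition on a from u to the state h_w(v) of the automaton for h_w. This NFA accepts the language of Lemma 5.2, and it has O(n/D + KD log n) states.

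In case (i), take K = ⌈C√ℓ log² n⌉ and D = ⌈√(n/(K log n))⌉. Since ℓ ≤ n, the number of states is

$$O\bigl(\sqrt{nK\log n}+K\log n\bigr)=O(n^{1/2}\ell^{1/4}\log^3 n).$$

In case (ii), take K = ⌈CD log² n⌉, which gives O(n^{2/3} log³ n) states. Output the smaller automaton. □

## 7. Approximability and Learnability

We first turn the distribution of Section 3 into a finite sample.

**THEOREM 7.1.** *Let ε > 0.*

1. *It is NP-hard under randomized reductions to distinguish samples with a consistent regular expression of size at most n^ε from samples with none of size at most n^{1−ε}.*
2. *There are arbitrarily large samples with a consistent DFA of at most n^ε states and no consistent regular expression of size at most n^{1−ε}.*

PROOF. Take N^k distinct words w(x), together with 3N^{k+2} independent examples from μ. For large N the total length satisfies N^k ≤ n ≤ N^{k+3}.

Put S = N^{k−1}, and suppose that every expression of size at most S has error greater than N^{−3}. The probability that any of them is consistent with the sample is at most

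$$7^{S+1}(1-N^{-3})^{3N^{k+2}}\le 7^{S+1}e^{-3S}=o(1).$$

Moreover S ≥ n^{(k−1)/(k+3)}.

For part 1, apply Proposition 3.6 and note that N³ ≤ n^{3/k}. For part 2, let R be equality on [N]. Then ω(R) = 1, so Lemma 3.3 gives the required error bound. Lemma 3.2 gives a DFA with at most N⁴ ≤ n^{4/k} states. In both parts, choose k large. □

Part 2 bears on footnote 2 of [23], which asks how far DFAs and regular expressions can be separated on a finite sample. Measured against the length of the sample, the separation is essentially as large as possible.

**COROLLARY 7.2.** *The approximation exponents are those in the table of Section 1. Furthermore, unless P = NP, neither MIN-CON(DFA, CFG) nor MIN-CON(CFG, CFG) admits (1) with β < 1/2 when grammars are measured by size. In particular, neither can be approximated within any polynomial of opt.*

PROOF. If opt = O(n^ε), an algorithm achieving (1) returns a hypothesis of cost O(n^{αε+β}).

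For β < 1 and small ε, this is below n^{1−ε}. For regular expressions, part 1 of Theorem 7.1 then gives NP ⊆ BPP, and hence NP = RP. Part 2 shows that for MIN-CON(DFA, REGEXPR) such an output need not exist.

For β < 1/2 and small ε, the cost is below n^{1/2−ε}. This would distinguish the cases of Theorem 4.1, whether cost means states of an NFA, nonterminals in binary form, or grammar size. The samples of that theorem are polynomially length bounded.

Theorem 5.1 achieves every β > 1/2 with α = 0. If ℓ ≤ opt^c, Theorem 6.1 achieves every β > 1/2 with α = c/4. □

The algorithms do not conflict with the cryptographic lower bounds of Kearns and Valiant [21], which count bits. An NFA with √n states can have about n transitions, so it need not compress the sample.

Pitt and Warmuth proved their lower bounds for the number of states, and asked whether the whole range β < 1 of [21] follows from P ≠ NP. Theorem 6.1 shows that for the number of states this extension is false. It fails for β > 1/2 on length bounded samples, and for β > 2/3 on all samples.

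## 8. Conclusion

Proper learning of regular expressions has been shown to be possible exactly when NP = RP, with or without membership queries. The approximation exponent has been determined for regular expressions, for the nonterminals of a context-free grammar, and for the states of an NFA on length bounded samples.

Three questions are not settled here.

First, the results do not show that NFAs or context-free grammars are NP-hard to pac-learn. That requires lower bounds on size with β close to 1. Theorems 5.1 and 6.1 show that counting states or nonterminals cannot supply them.

Second, for words of unrestricted length, the exponent of MIN-CON(DFA, NFA) lies between 1/2 and 2/3, assuming P ≠ NP. Does every sample have a consistent NFA with n^{1/2+o(1)} states?

Third, Pitt and Warmuth also asked about two-way automata. The exchange arguments of Sections 3 and 4 do not apply to them.

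## References

1. ALEKHNOVICH, M., BRAVERMAN, M., FELDMAN, V., KLIVANS, A., AND PITASSI, T. The complexity of properly learning simple concept classes. *J. Comput. Syst. Sci. 74* (2008).
2. ANGLUIN, D. On the complexity of minimum inference of regular sets. *Inf. Control 39* (1978).
3. ANGLUIN, D. Learning regular sets from queries and counterexamples. *Inf. Comput. 75* (1987).
4. ANGLUIN, D., AND KHARITONOV, M. When won't membership queries help? *J. Comput. Syst. Sci. 50* (1995).
5. ATTIAS, I., REYZIN, L., SREBRO, N., AND VARDI, G. On the hardness of learning regular expressions. arXiv:2510.04834, 2025.
6. BLUMER, A., EHRENFEUCHT, A., HAUSSLER, D., AND WARMUTH, M. Occam's razor. *Inf. Proc. Lett. 24* (1987).
7. CAVALAR, B., DE REZENDE, S. F., GRAY, M., AND SANTHANAM, R. ETH-hardness of learning monotone circuits and approximating their size. arXiv:2607.12331, 2026.
8. CHALERMSOOK, P., HEYDRICH, S., HOLM, E., AND KARRENBAUER, A. Nearly tight approximability results for minimum biclique cover and partition. In *Proc. ESA*, 2014.
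9. CHALERMSOOK, P., LAEKHANUKIT, B., AND NANONGKAI, D. Pre-reduction graph products: Hardnesses of properly learning DFAs and approximating EDP on DAGs. In *Proc. FOCS*, 2014. arXiv:1408.0828.
10. CHASE, Z. Separating words and trace reconstruction. In *Proc. STOC*, 2021.
11. CSERESNYES, E., AND SEIWERT, H. Regular expression length via arithmetic formula complexity. *J. Comput. Syst. Sci. 125* (2022).
12. DOMARATZKI, M., PIGHIZZINI, G., AND SHALLIT, J. Simulating finite automata with context-free grammars. *Inf. Proc. Lett. 84* (2002).
13. EHRENFEUCHT, A., AND ZEIGER, P. Complexity measures for regular expressions. *J. Comput. Syst. Sci. 12* (1976).
14. FEIGE, U., AND KILIAN, J. Zero knowledge and the chromatic number. *J. Comput. Syst. Sci. 57* (1998).
15. FELDMAN, V. Hardness of approximate two-level logic minimization and PAC learning with membership queries. *J. Comput. Syst. Sci. 75* (2009).
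16. GOLD, E. M. Complexity of automaton identification from given data. *Inf. Control 37* (1978).
17. GRUBER, H., AND JOHANNSEN, J. Optimal lower bounds on regular expression size using communication complexity. In *Proc. FoSSaCS*, 2008.
18. HIRAHARA, S. NP-hardness of learning programs and partial MCSP. In *Proc. FOCS*, 2022.
19. HRUBEŠ, P., AND YEHUDAYOFF, A. Homogeneous formulas and symmetric polynomials. *Comput. Complexity 20* (2011).
20. KARP, R. M., AND RABIN, M. O. Efficient randomized pattern-matching algorithms. *IBM J. Res. Dev. 31* (1987).
21. KEARNS, M., AND VALIANT, L. G. Cryptographic limitations on learning Boolean formulae and finite automata. *J. ACM 41* (1994).
22. KOCH, C., STRASSLE, C., AND TAN, L.-Y. Properly learning decision trees with queries is NP-hard. In *Proc. FOCS*, 2023.
23. PITT, L., AND WARMUTH, M. K. The minimum consistent DFA problem cannot be approximated within any polynomial. *J. ACM 40* (1993).
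24. ROBSON, J. M. Separating strings with small automata. *Inf. Proc. Lett. 30* (1989).
25. SHALLIT, J., AND BREITBART, Y. Automaticity I: Properties of a measure of descriptional complexity. *J. Comput. Syst. Sci. 53* (1996).
26. ZUCKERMAN, D. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing 3* (2007).
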